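\documentclass[onecolumn,10pt,a4paper]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}

\newtheorem{defin}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Coordinate descent in any order has uniformly bounded path length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coordinate descent and fixed-point algorithms for regularized kernel methods when nothing is assumed about the order of the updates or about how short the steps are. For a class of losses containing all piecewise linear-quadratic and power losses, we prove that the length of the trajectory between any two iterates is at most a constant times their distance. The total length is at most a constant times the initial distance to the solution set. The constant depends only on the type of loss and on the eigenvectors of the kernel matrix, which may be singular. It is independent of the update rule, the step sizes, the labels, the regularization parameter and the eigenvalues. As a consequence, the whole sequence of coefficients converges under every rule, for every convex semi-algebraic or analytic loss. If the kernel matrix is positive definite, we prove the same bounds for coordinate descent with any convex loss, with a constant depending only on the matrix. The main result comes from a geometric theorem on paths that decrease a sum of univariate convex functions of linear forms along finitely many directions.
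\end{abstract}

\section{Introduction}

In large scale learning, the order in which a solver visits the data is seldom chosen for the convenience of the analysis. Examples held in fast memory are revisited many times, shrinking heuristics put coefficients aside for long periods, and parallel implementations update whichever components are available. Convergence theory, on the other hand, usually controls the order. One asks that it be random, greedy, or essentially cyclic, meaning that every index is picked in every window of some fixed length. One also asks that each step make sufficient progress.

In this paper, we remove both requirements for problems of the form
\begin{equation}\label{primal}
\min_{c\in\R^\ell}F(c),\qquad F(c)=\sum_{i=1}^{\ell}f_i(k_i^Tc)+\frac{c^T\K c}{2}.
\end{equation}
Here $\K$ is a symmetric positive semi-definite kernel matrix with columns $k_i$ and diagonal entries $k_{ii}>0$, and the losses $f_i:\R\to\R$ are convex and bounded below. \citet{Dinuzzo10} described a parallel fixed-point algorithm and a coordinate descent algorithm for (\ref{primal}), the latter including the dual SVM solver of \citet{Hsieh08}. His convergence theorem for coordinate descent states that cluster points are optimal under an essentially cyclic rule.

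We allow the two kinds of update to be interleaved, restricted to arbitrary components, and shortened by arbitrary factors. We show that no such choice can make the trajectory much longer than a straight line. This gives convergence of the whole sequence, and error bounds that do not depend on how long an index is left waiting. We first introduce the class of losses, then state the results for the algorithms, and finally present the underlying theorem on descent paths, which also applies to the Lasso and to other generalized linear models. All proofs are in the appendix.

\section{Dual functional and regular losses}

Throughout, $\|\cdot\|$ is the Euclidean norm, or the spectral norm of a matrix. Let $f_i^*$ denote the convex conjugate of $f_i$, and set
\[
D(c)=\frac{c^T\K c}{2}+\sum_{i=1}^{\ell}g_i(c_i),\qquad g_i(x)=f_i^*(-x).
\]
Since the losses are finite-valued, $D$ has compact level sets. Since they are bounded below, $D(0)<+\infty$. The set $\mathcal{C}$ of minimizers of $D$ is therefore non-empty. It is described by
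\begin{equation}\label{opt}
-c_i\in\partial f_i(k_i^Tc),\qquad i=1,\ldots,\ell,
\end{equation}
so its elements solve (\ref{primal}). For $a>0$, define the Lipschitz continuous map
\begin{equation}\label{target}
T_i^a(c)=\argmin_{x\in\R}\left(g_i(x)+x\,k_i^Tc+\frac{(x-c_i)^2}{2a}\right).
\end{equation}
In the resolvent notation of \citet{Dinuzzo10}, this is $-J_a^i(ak_i^Tc-c_i)$. For any $a$, the $i$-th condition in (\ref{opt}) is equivalent to $T_i^a(c)=c_i$. For $a=1/k_{ii}$, the map minimizes $D$ along the $i$-th coordinate.

For a non-decreasing function $\gamma$ and a compact interval $A$, write $\gamma[A]$ for the increment of $\gamma$ over $A$.

\begin{defin}[Regular function]
A continuous non-decreasing function $\gamma$ on an interval is \emph{$Q$-doubling}, where $Q\geq1$, if $\gamma[A]\leq Q\gamma[A']$ for all adjacent subintervals $A,A'$ of equal length. A closed proper convex function on $\R$ is \emph{$(P,Q)$-regular} if its domain is the union of at most $P$ closed intervals with disjoint interiors, on each of which it is continuously differentiable with $Q$-doubling derivative. A loss is \emph{locally regular} if its restriction to each compact interval is regular for some $P$ and $Q$.
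\end{defin}

Derivatives at the ends of a piece are one-sided, so kinks are allowed. Constant derivatives are allowed too. The numbers $P$ and $Q$ are unchanged by affine changes of variable and by positive multiples. Hence they do not depend on labels, sample weights or regularization parameters. Table \ref{tab} gives examples.

A loss is locally regular whenever, on each side of each point $x_0$ and close to it, its second derivative vanishes or is comparable to $|x-x_0|^{a-1}$ for some $a>0$. This covers all analytic convex losses, such as the logistic and exponential ones. By Puiseux expansion, it also covers all semi-algebraic convex losses.

\begin{table}
\centering
\begin{tabular}{|l|c|c|}
\hline
Loss & $P$ & $Q$\\
\hline
Square & 1 & 1\\
Hinge, squared hinge, absolute value, quantile & 2 & 1\\
$\epsilon$-insensitive, Huber & 3 & 1\\
$|y-z|^q$ with $q>1$ & 2 & depends only on $q$\\
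\hline
\end{tabular}
\caption{Regularity parameters of some common losses.}\label{tab}
\end{table}

\section{Algorithms with arbitrary update rules}

\begin{algorithm}
\caption{Coordinate and fixed-point steps in arbitrary order}\label{alg}
\begin{algorithmic}
\STATE Fix $0<\alpha\leq1/\|\K\|$ and $c^0$ with $D(c^0)<+\infty$.
\FOR{$k=0,1,2,\ldots$}
\STATE Choose $\tau^k\in[0,1]^\ell$ and $a>0$ in one of two ways:
\STATE \quad \emph{coordinate step}: pick $j$, let $\tau_i^k=0$ for $i\neq j$, and let $a=1/k_{jj}$;
\STATE \quad \emph{fixed-point step}: let $\tau^k$ be arbitrary, and let $a=\alpha$.
\STATE $c_i^{k+1}=c_i^k+\tau_i^k\left(T_i^a(c^k)-c_i^k\right)$, \quad $i=1,\ldots,\ell$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The choices in Algorithm \ref{alg} may be adaptive or adversarial. Coordinate steps with $\tau_j^k=1$ give ordinary coordinate descent, and fixed-point steps with all $\tau_i^k=1$ give the fixed-point algorithm. Other choices describe damped and mini-batch updates.

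\subsection{Convergence}

Existing results on convergence of the whole sequence mostly rely on control of the order. \citet{Luo92} proved linear convergence for a class of problems containing the SVM dual, under essentially cyclic or Gauss-Southwell rules, and \citet{Wang14} obtained a global rate for the cyclic rule. For semi-algebraic objectives, finite length follows from the Kurdyka-{\L}ojasiewicz inequality \citep{Attouch13}, provided that the steps dominate a subgradient of the full objective. That condition fails when an index can wait indefinitely.

Arbitrary orders have been treated in more special settings. \citet{Hundal97} proved convergence of the primal iterates of Dykstra's algorithm for polyhedral sets. \citet{Gunturk23} proved finite length for relaxed projections onto finitely many subspaces of a Euclidean space, with relaxation parameters bounded away from $0$ and $2$, and \citet{Bauschke26} extended this to polyhedral cones. In continuous time, \citet{Hendrickx13} proved convergence of cut-balanced consensus systems, and \citet{Hendrickx22} gave convergence conditions for coordinate-wise decrease of a smooth energy in terms of its Hessian. Our main result covers non-smooth problems with singular kernels, and is uniform over whole families of problems.

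\begin{thm}\label{main}
Suppose that the losses are $(P,Q)$-regular, and let $u_1,\ldots,u_\ell$ be an orthonormal basis of eigenvectors of $\K$. There is a constant $C$, depending only on $P$, $Q$ and this basis, such that every sequence generated by Algorithm \ref{alg} satisfies
\begin{equation}\label{chord}
\sum_{k=k_0}^{k_1-1}\|c^{k+1}-c^k\|_1\leq C\,\|c^{k_1}-c^{k_0}\|\qquad\text{for all }k_0<k_1,
\end{equation}
and
\begin{equation}\label{total}
\sum_{k=0}^{\infty}\|c^{k+1}-c^k\|_1\leq C\,\dist(c^0,\mathcal{C}).
\end{equation}
\end{thm}

Inequality (\ref{chord}) says that the trajectory is a chord-arc curve. The same $C$ serves for all labels, regularization parameters and spectra. No rate of contraction has such uniformity: even for the cyclic rule and a fixed normalized kernel matrix, the contraction factor on SVM duals can be arbitrarily close to one \citep{Gladin26}. The independence of the eigenvalues is reminiscent of the bounds of \citet{Stewart89} and \citet{Todd90} on weighted least squares solutions, which do not depend on the weights.

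The dependence on the eigenvectors cannot be removed. For $D(c)=(c_1-\varepsilon c_2)^2/2+\varepsilon^2\|c\|^2/2$, which arises from the square loss, the point $(1,0)$ is at distance one from the solution, and updating its second coordinate is a step of length $1/(2\varepsilon)$.

\begin{cor}\label{conv}
Suppose that the losses are locally regular. Then every sequence generated by Algorithm \ref{alg} has finite length, and hence converges. If $\sum_k\tau_i^k=+\infty$ for every $i$, the limit belongs to $\mathcal{C}$ and $F(c^k)\to\min F$.
\end{cor}

For ordinary coordinate descent, the last condition only asks that each index be picked infinitely often. Regularity of the losses can be dropped under either of the two conditions that give linear convergence of the fixed-point algorithm in \citep{Dinuzzo10}. The constant is then allowed to depend on the conditioning.

\begin{thm}\label{pd}
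Suppose that Algorithm \ref{alg} uses only coordinate steps, and that one of the following holds:
\begin{enumerate}
\item $\K$ is positive definite.
\item Each $f_i$ has a $\Lambda$-Lipschitz derivative, for some $\Lambda>0$.
\end{enumerate}
Then (\ref{chord}), (\ref{total}) and the conclusions of Corollary \ref{conv} hold with no further assumption on the losses. The constant $C$ depends only on $\K$ in the first case, and only on $\K$ and $\Lambda$ in the second.
\end{thm}

Length bounds also control the objective values. Divide the iterations of ordinary coordinate descent into consecutive \emph{rounds}, in each of which every index is picked at least once. Rounds may be arbitrarily long.

\begin{cor}\label{rates}
Under the hypotheses of Theorem \ref{main} or Theorem \ref{pd}, suppose that ordinary coordinate descent completes infinitely many rounds. Let $\bar c^m$ be the iterate after $m$ rounds, $\kappa=\max_ik_{ii}$, and $R_0=\dist(c^0,\mathcal{C})$. Then
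\[
D(\bar c^m)-\min D\leq\frac{\kappa C^2R_0^2}{2m}.
\]
If the losses are $G$-Lipschitz, then also
\[
\sum_{m=1}^{\infty}\left(F(\bar c^m)-\min F\right)\leq2G\ell\kappa CR_0.
\]
\end{cor}

\section{A theorem on descent paths}

Theorem \ref{main} comes from a statement in which no algorithm appears. Fix vectors $b_1,\ldots,b_r\in\R^N$ and a finite set $V\subset\R^N$ of unit vectors, and consider functionals
\begin{equation}\label{ridge}
\Phi(x)=\sum_{j=1}^{r}\phi_j(\ip{b_j}{x}).
\end{equation}
Let $x(t)$ be a polygonal path in the domain of $\Phi$, parametrized by arc length. Its \emph{descending length} $L^-$ is the measure of the set of times at which $\dot x\in V$ and $\frac{d}{dt}\Phi(x(t))<0$. Its \emph{exceptional length} $L^+$ is the measure of the set of times at which $\dot x\notin V$ or $\frac{d}{dt}\Phi(x(t))>0$.

\begin{thm}\label{paths}
There is a constant $C$, depending only on $b_1,\ldots,b_r$, $V$, $P$ and $Q$, with the following property. If all the $\phi_j$ are $(P,Q)$-regular, then every polygonal path from $x$ to $x'$ in the domain of $\Phi$ satisfies
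\[
L^-\leq C\left(\|x'-x\|+L^+\right).
\]
Moreover, $L^-\leq C\left(\|x^*-x\|+L^+\right)$ for every minimizer $x^*$ of $\Phi$.
\end{thm}

The Lasso, the elastic net and their robust variants have the form (\ref{ridge}). Hence coordinate descent on these problems, in any order, has length at most a constant times the initial distance to a solution, with one constant for all responses, weights and penalty levels. The theorem applies equally to strictly decreasing updates of pairs of coefficients, as used for SVMs with an offset. The term $L^+$ shows that perturbations within the domain increase the bound by a fixed multiple of their total size. Related length bounds are known for gradient flows and gradient descent \citep{Manselli91,Daniilidis15,Gupta21}. Here, however, the direction of motion may be almost orthogonal to the gradient.

The structure (\ref{ridge}) cannot be replaced by smoothness, convexity and semi-algebraicity. Consider
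\[
\Psi(x,y,z)=\frac{x^2}{2+z}+\frac{y^2}{2-z},\qquad(x,y,z)\in[-1,1]^3,
\]
and projected coordinate gradient steps of size $1/4$, starting from $(1,1,0)$. The second derivatives along the axes are at most $4$, so no step passes the minimum along its coordinate. An update of $x$ or $y$ multiplies that variable by a factor in $[1/2,5/6]$. Update $x$ until $x\leq y/6$. Then $\partial_z\Psi\geq y^2/12$ for all $z$, so finitely many updates bring $z$ to $-1$. Next update $y$ until $y\leq x/6$, bring $z$ to $1$, and repeat. Every index is picked infinitely often, and the iterates do not converge.

\section{Conclusions}

For the losses commonly used in kernel methods, convergence of the coordinate descent iterates requires neither a cyclic structure nor a lower bound on the steps. For regular losses, the trajectories are chord-arc curves, with a constant that is unaffected by the spectrum of the kernel and by the amount of regularization.

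Two questions remain open. First, the constant in Theorems \ref{main} and \ref{paths} comes from a compactness argument, and we have no explicit estimate for it. Second, we do not know whether it can be taken independent of $P$ and $Q$. In particular, our results do not cover a singular kernel combined with losses that are neither locally regular nor differentiable with Lipschitz derivative.

\appendix

\section*{Appendix A}

This appendix collects two standard tools.

\subsection*{Doubling functions}

The following facts belong to the theory of quasisymmetric maps \citep{Heinonen01}. We write $|A|$ for the Lebesgue measure of a set $A\subset\R$.

\begin{lem}\label{doubling}
Let $\gamma$ be $Q$-doubling on an interval $I$, and let $A\subset A'$ be non-degenerate compact subintervals. Below, $Q'$ depends only on $Q$.
\begin{itemize}
\item[(a)] If $|A'|\leq k|A|$ for an integer $k$, then $\gamma[A']\leq2kQ^{2k}\gamma[A]$.
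\item[(b)] For each $\eta>0$ there is $k=k(\eta,Q)$ such that $|A'|\geq k|A|$ implies $\gamma[A]\leq\eta\gamma[A']$.
\item[(c)] If $\gamma$ is not constant, it is strictly increasing, it is unbounded on every half-line contained in $I$, and its inverse is $Q'$-doubling.
\item[(d)] If $I$ is compact, $\gamma$ has a $Q'$-doubling extension to $\R$.
\end{itemize}
\end{lem}

\begin{proof}
For (a), divide $A'$ into $2k$ equal cells, one of which lies in $A$. For (b), if $|A|\leq|A'|/3$, an adjacent copy of $A$ lies in $A'$. Adjoining it multiplies the increment by at least $1+1/Q$, and this can be iterated. The first two claims in (c) follow from (a) and (b). If adjacent intervals $A_1,A_2$ have equal increments, then (b) with $\eta=1/3$ bounds $|A_1\cup A_2|/|A_i|$, which gives the third.

For (d), take $I=[0,1]$ and extend the measure $d\gamma$ by reflection in the integers. For any integer $k\geq1$, the increments over adjacent cells of the grid $k^{-1}\mathbb{Z}$ are within a factor $Q$. Consider two adjacent intervals of length $h$. If $h\leq1$, choose $k\in[2/h,3/h]$. Each interval contains a cell, and seven consecutive cells cover both. If $h>1$, counting cells with $k=2$ and $k=1$ shows that both increments lie between $h\gamma[I]/(2+2Q)$ and $3h\gamma[I]$.
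\end{proof}

It follows that the conjugate of a finite-valued $(P,Q)$-regular function $f$ is $(2P,Q')$-regular. Indeed, by (c), the range of $\partial f$ is a closed interval, made up of the images of the pieces under $f'$ and of the jumps of $f'$. On a non-degenerate image, $(f^*)'$ is the inverse of $f'$. On a jump it is constant.

\subsection*{Limits along an ultrafilter}

To avoid repeated extraction of subsequences, fix a non-principal ultrafilter on $\mathbb{N}$. In arguments about sequences, every object depends on a suppressed index $m$, unless it is called \emph{fixed}. Statements are understood to hold for \emph{almost all} $m$, that is, on a set in the ultrafilter. Limits and the symbol $o(1)$ refer to the ultrafilter. Every bounded sequence of vectors has a limit, which is a fixed vector, and every non-negative sequence has a limit in $[0,+\infty]$.

For $a\geq0$ and $b>0$, we write $a\ll b$, $a\lesssim b$, $a\gtrsim b$ and $a\gg b$ when $\lim a/b$ is zero, finite, positive and infinite, respectively. Exactly one of $a\ll b$ and $a\gtrsim b$ holds.

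We also use the \emph{diagonal principle}: if, for every fixed integer $k$, a property depending on $k$ holds for almost all $m$, then it holds along some sequence $k=k_m\to\infty$. To see this, take for $k_m$ the largest $k\leq m$ for which the property holds at index $m$.

\section*{Appendix B}

\subsection*{Paths in a doubling field}

Fix $Q$. A \emph{field of type $(d,n)$} is a map $\gamma(z)=(\gamma_1(z_1),\ldots,\gamma_d(z_d))$ whose components are $Q$-doubling on $\R$, and of which exactly $n$ are non-constant. We list these first, and set $E=\{0\}^n\times\R^{d-n}$. For $u\in E$, the number $\ip{u}{\gamma}$ does not depend on the point. The orthogonal projection onto a subspace $W$ is denoted by $\Pi_W$.

A \emph{path} is a continuous piecewise linear map $z:[0,T]\to\R^d$ with $\|\dot z\|\leq1$. Its slope, displacement and radius are
\[
s(t)=\ip{\dot z(t)}{\gamma(z(t))},\qquad\Delta=z(T)-z(0),\qquad R=\max_t\|z(t)-z(0)\|.
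\]
In this subsection, $V$ denotes a finite subset of the closed unit ball. For a \emph{tolerance} $\theta>0$, put
\[
\beta=\beta(V,\theta)=\left|\{t:\dot z(t)\notin V\text{ or }s(t)>\theta\}\right|.
\]

\begin{prop}\label{core}
For all $d$, $n$ and $V$ there is $C$ such that, for every field of type $(d,n)$, every path and every $\theta>0$,
\begin{equation}\label{coreeq}
\left|\{t:s(t)\leq-C\theta\}\right|\leq C\left(\|\Delta\|+\beta(V,\theta)\right).
\end{equation}
\end{prop}

The proof is by induction on $n$. Where one component varies little, we treat it as a constant, which the tolerance allows. At larger scales we show that a path cannot close up, and deduce a bound on its length at those scales. In Lemmas \ref{freeze}--\ref{loop} we assume that $n\geq1$ and that the proposition holds for $n-1$, for all $d$ and $V$.

\begin{lem}\label{freeze}
For each $V$ there is $C$ with the following property. If some $\gamma_j$ with $j\leq n$ has oscillation at most $\theta$ along a path, then (\ref{coreeq}) holds.
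\end{lem}

\begin{proof}
Replace $\gamma_j$ by its value at $z(0)$. Slopes change by at most $\theta$. Apply the induction hypothesis with tolerance $2\theta$.
\end{proof}

For $p\in\R^d$ and $\rho>0$, define
\[
\nu_j(p,\rho)=\gamma_j(p_j+\rho)-\gamma_j(p_j-\rho),\qquad\nu(p,\rho)=\min_{j\leq n}\nu_j(p,\rho).
\]
The function $\nu(p,\cdot)$ increases continuously and strictly from $0$ to $+\infty$.

\begin{lem}\label{cap}
Let $V$ be fixed. Consider a sequence of fields of type $(d,n)$, tolerances $\theta$, scales $\rho>0$ and closed paths starting at $p$, such that $\beta\ll\rho$ and $\max_t|z_j(t)-p_j|\lesssim\rho$ for $j\leq n$. Define a fixed subspace $W$ by
\[
W^\perp=\{u\text{ fixed}:\max_t|\ip{u}{z(t)-p}|\ll\rho\},
\]
and let
\[
B=\{j\leq n:e_j\notin W^\perp\},\qquad\Gamma=\max\left(\{\|\Pi_W\gamma(p)\|\}\cup\{\nu_j(p,\rho):j\in B\}\right).
\]
If $\Gamma\gg\theta$, then $\nu(p,\rho)\gg\Gamma$.
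\end{lem}

\begin{proof}
Suppose that $\Gamma\gg\theta$ and $\nu(p,\rho)\lesssim\Gamma$. After a translation, and after rescaling space, time and the field, we may assume that $p=0$ and $\rho=\Gamma=1$. The path stays within distance $\delta=o(1)$ of $W$, and $\Pi_W\gamma(x)$ depends only on the coordinates $x_j$ with $j\in B$. Let $\omega=\lim\Pi_W\gamma(0)$, and let $q$ maximize
\[
H(x)=\ip{\omega}{x}+\sum_{j\in B}\int_0^{x_j}\left(\gamma_j(y)-\gamma_j(0)\right)dy
\]
over the path. The vector $a=\nabla H(q)-\omega$ is bounded by Lemma \ref{doubling}(a), and is supported on $B$. Set
\[
g=\omega+\Pi_W\lim a=\lim\Pi_W\gamma(q).
\]
The coordinates in $B$ are bounded on the path, and the path is $\delta$-close to $W$. Hence $\ip{\nabla H(q)}{x-q}=\ip{g}{x-q}+o(1)$ uniformly on the path, and $H(x)\leq H(q)$ gives
\begin{equation}\label{capeq}
\sum_{j\in B}\chi_j(x_j)\leq\ip{g}{q-x}+o(1),\qquad\chi_j(x_j)=\int_{q_j}^{x_j}\left(\gamma_j(y)-\gamma_j(q_j)\right)dy.
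\end{equation}
By considering the half of the interval of integration next to $x_j$, we obtain
\begin{equation}\label{bregman}
\chi_j(x_j)\geq\frac{|x_j-q_j|\,|\gamma_j(x_j)-\gamma_j(q_j)|}{2(1+Q)}.
\end{equation}

We claim that $\ip{g}{q-x}\gtrsim1$ at some point $x$ of the path. If $\nu_j(0,1)\gtrsim1$ for some $j\in B$, choose $x$ with $|x_j-q_j|\gtrsim1$, and use (\ref{capeq}), (\ref{bregman}) and Lemma \ref{doubling}(a). Otherwise $g=\omega$ is a unit vector in $W$. Then $\ip{g}{\cdot}$ has oscillation $\gtrsim1$ on the path, while $\ip{g}{q-x}\geq-o(1)$ by (\ref{capeq}). This proves the claim. In particular, $g\neq0$.

Choose $\varepsilon>0$ with $\beta+\delta\ll\varepsilon\ll1$. Follow the closed path backwards from $q$ to the first point $q'$ with $\ip{g}{q-q'}=\varepsilon$. On the arc from $q'$ to $q$, the right side of (\ref{bregman}) is uniformly $o(1)$ for $j\in B$. Since $\nu_j(0,1)\leq1$, parts (a) and (b) of Lemma \ref{doubling} show that $\gamma_j$ has oscillation $o(1)$ on this arc. If $B$ is empty, take $j\leq n$ with $\nu_j(0,1)\lesssim1$. Then $z_j$ has oscillation $o(1)$, and so does $\gamma_j$. In all cases, the following two statements hold on the arc:
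\begin{equation}\label{flat}
\Pi_W\gamma=g+o(1),\qquad\text{some $\gamma_j$ with $j\leq n$ has oscillation $o(1)$.}
\end{equation}
By monotonicity, they also hold on the union of the arc and its chord.

Let $w_1,\ldots,w_k$ be a fixed orthonormal basis of $W\cap g^\perp$, and write
\[
q'-q=-\varepsilon\frac{g}{\|g\|^2}+\sum_i\zeta_iw_i+e,\qquad e\in W^\perp,\quad\|e\|\leq2\delta.
\]
Divide every term into many equal parts and traverse the parts in rotation, at unit speed. This gives a path from $q$ to $q'$ as close to the chord as we wish, so we can preserve (\ref{flat}). Its slopes are $o(1)$ in the directions $\pm w_i$, and $-\|g\|+o(1)$ in the direction $-g/\|g\|$. Add these fixed directions to $V$. Choose a tolerance $\theta'=o(1)$ that bounds $\theta$, the oscillation in (\ref{flat}), and the slopes along $\pm w_i$. Lemma \ref{freeze}, applied to the arc followed by the new path, gives $\varepsilon/\|g\|\leq C(\beta+2\delta)$ with a fixed $C$. This contradicts the choice of $\varepsilon$.
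\end{proof}

Call a sequence $(\gamma,\theta)$ \emph{reduced} if $|\ip{u}{\gamma}|\gg\theta$ for every fixed non-zero $u\in E$. Any sequence can be reduced at a given level $\Gamma\geq\theta$, as follows. Let
\[
A=\{u\in E\text{ fixed}:|\ip{u}{\gamma}|\lesssim\Gamma\},\qquad\pi=\Pi_{A^\perp},\qquad\theta'=\Gamma+\|\Pi_A\gamma\|.
\]
Then $\Gamma\leq\theta'\lesssim\Gamma$. In fixed orthonormal coordinates on $A^\perp$, the map $\pi\gamma$ is a field of type $(d-\dim A,n)$ with the same function $\nu$, and $(\pi\gamma,\theta')$ is reduced. Projecting a path changes its slope by at most $\|\Pi_A\gamma\|$. Hence $\beta(\pi V,\theta')$ for the projected path is at most $\beta(V,\theta)$ for the original one.

For $\Lambda>0$, the \emph{$\Lambda$-subdivision} of a path is defined recursively from $t_0=0$. Put $p_i=z(t_i)$, let $r_i$ solve $\nu(p_i,r_i)=\Lambda$, and let $t_{i+1}$ be the first time after $t_i$ at which $\|z-p_i\|=r_i$. The radii are bounded away from zero along the path, so there is a last index $N$. The $N+1$ \emph{pieces} are the arcs between consecutive times $t_0,\ldots,t_N,T$. On each piece, some non-constant component has oscillation at most $\Lambda$.

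Let $\mathrm{L}(d)$ be the following statement: for every fixed $V$ and every reduced sequence of type $(d,n)$, there is no sequence of closed paths with $R>0$, $\beta\ll R$ and $\nu(z(0),R)\gg\theta$. The last part of the next proof adapts the mean width argument of \citet{Manselli91}; see also \citep{Daniilidis15}.

\begin{lem}\label{width}
Assume $\mathrm{L}(d)$. For every fixed $V$ and every reduced sequence of type $(d,n)$, there are fixed $M,C\geq1$ such that the $M\theta$-subdivision of every path satisfies
\[
\sum_{i<N}r_i\leq C\left(\|\Delta\|+\beta\right).
\]
\end{lem}

\begin{proof}
First consider a sequence of paths starting at $p$, with $\beta\ll R$ and $\nu(p,R)\gg\theta$. We claim that $u=\lim\Delta/R$ satisfies
\begin{equation}\label{key}
\ip{u}{\gamma(p)}<0.
\end{equation}
Otherwise, join the end point to $p+Ru$ by a segment of length $o(R)$, and return to $p$ with velocity $-u$. By monotonicity, the slope on the return is non-positive. This contradicts $\mathrm{L}(d)$ for $V\cup\{-u\}$.

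Let $U_M(p)$ be the set of vectors $\Delta/R$ of paths starting at $p$ with $\beta\leq R/M$ and $\nu(p,R)\geq M\theta$. There is a fixed $M\geq1$ such that, for all $p$, the convex hull of $U_M(p)$ contains no vector of norm less than $1/M$. If not, the diagonal principle and Carath\'eodory's theorem give $M\to\infty$, points $p$, and $d+1$ sequences of such paths whose limit vectors $u$ have a vanishing convex combination. This is impossible by (\ref{key}).

By separation, there is a unit vector $\omega(p)$ with $\ip{\omega(p)}{u}\leq-1/M$ for all $u\in U_M(p)$. Hence every path starting at $p$ with $\nu(p,R)\geq M\theta$ satisfies
\begin{equation}\label{cone}
\ip{\omega(p)}{\Delta}\leq-\frac{R}{M}+2M\beta,
\end{equation}
because the right side is at least $R$ when $\beta>R/M$.

Now take the $M\theta$-subdivision of a path. We may assume $N\geq1$. Then (\ref{cone}) applies to the whole path, and gives $R\leq M\|\Delta\|+2M^2\beta$. Let $\beta_k$ be the value of $\beta$ on $[0,t_k]$. For unit vectors $\xi$, define
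\[
h_i(\xi)=\max_{i\leq k\leq N}\left(\ip{\xi}{p_k}-2M\beta_k\right),
\]
so that $h_i\geq h_{i+1}$. For $k>i$, the arc from $p_i$ to $p_k$ has radius at least $r_i$, so (\ref{cone}) applies to it. If $\|\xi-\omega(p_i)\|\leq1/(2M)$, we obtain
\[
\ip{\xi}{p_k-p_i}\leq-\frac{r_i}{2M}+2M(\beta_k-\beta_i),
\]
and therefore $h_i(\xi)-h_{i+1}(\xi)\geq r_i/(2M)$. These vectors $\xi$ form a fixed positive fraction of the sphere. Since $h_0-h_N\leq2R+2M\beta$, averaging over $\xi$ and summing over $i$ proves the lemma.
\end{proof}

\begin{lem}\label{loop}
$\mathrm{L}(d)$ holds for every $d\geq n$.
\end{lem}

\begin{proof}
Take the least $d$ for which it fails, and a corresponding sequence of closed paths starting at $p$. Define $W$, $B$ and $\Gamma$ as in Lemma \ref{cap}, with $\rho=R$. Then $W\neq\{0\}$. If $B$ is non-empty, then $\Gamma\geq\nu(p,R)\gg\theta$, contrary to that lemma. Thus $W\subset E$ and $\Gamma=\|\Pi_W\gamma\|$. Since the sequence is reduced, $\Gamma\gg\theta$, and Lemma \ref{cap} gives
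\begin{equation}\label{stiff}
\nu(p,R)\gg\Gamma.
\end{equation}

Reduce at level $\Gamma$, obtaining $A\supset W$, $\pi$ and $\theta'$. Let $\omega=\lim\Pi_A\gamma/\Gamma$. Since $\|\Pi_W\omega\|=1$, the closed path contains an arc with $\ip{\omega}{\Delta}\gtrsim R$. Since $A^\perp\subset W^\perp$, this arc has $\|\pi\Delta\|\ll R$. Its projection lives in dimension less than $d$, so Lemma \ref{width} gives an $M\theta'$-subdivision with $\sum_{i<N}r_i\ll R$. We also have $r_N\ll R$, since otherwise Lemma \ref{doubling}(a) would give $\nu(p,R)\lesssim M\theta'$, contrary to (\ref{stiff}). Cut the original arc at the same times. Summing over the pieces shows that one of them, with $\rho=r_i$, satisfies
\[
\ip{\omega}{\Delta}\gg\rho+\beta,
\]
where $\Delta$ and $\beta$ now refer to this piece. Along it, $\pi z$ stays in a ball of radius $\rho$, and $\nu(z,\rho)\lesssim\Gamma$ by Lemma \ref{doubling}(a).

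Mark the points at which $\ip{\omega}{z}$ has first increased by $0,\rho,2\rho,\ldots$ along the piece. Their number is $\gg1+\beta/\rho$. Fix $\eta>0$, and choose a fixed $k$ such that any $k$ points of a unit ball in $A^\perp$ include two at distance at most $\eta$. Group the marked points into disjoint blocks of $k$ consecutive points. Some block spans an arc with $\beta\leq\eta\rho$, and two of its points have projections at distance at most $\eta\rho$. By the diagonal principle, we obtain a subarc with
\[
\ip{\omega}{\Delta}\geq\rho,\qquad\|\pi\Delta\|+\beta\ll\rho.
\]

Close this subarc by a segment in the direction $-\omega$, segments parallel to a fixed orthonormal basis of $A\cap\omega^\perp$, and the segment $-\pi\Delta$. The first has negative slope and length at least $\rho/\|\omega\|$. Those of the second kind have slopes $o(\Gamma)$. After adding these fixed directions to $V$, the closed path has $\beta\ll\rho$ for some tolerance $\theta''\ll\Gamma$, and its first $n$ coordinates vary by at most $2\rho$.

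Apply Lemma \ref{cap} to this closed path at scale $\rho$, and denote the resulting subspace and level by $W'$ and $\Gamma'$. Because of the first segment, $\omega\in W'$. Hence $\Gamma'\geq|\ip{\omega}{\gamma}|/\|\omega\|\gtrsim\Gamma\gg\theta''$. But $\nu(\cdot,\rho)\lesssim\Gamma\lesssim\Gamma'$ at the starting point, which contradicts the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{core}]
Suppose that the proposition fails for some $d$ and $V$, with $n$ minimal. Choose a sequence of fields, tolerances and paths violating (\ref{coreeq}) with $C=m$. Reduction at level $\theta$, which also makes sense for $n=0$, changes slopes and tolerance by $O(\theta)$ and does not increase $\|\Delta\|$ or $\beta$. We may therefore assume that the sequence is reduced and violates (\ref{coreeq}) for every fixed $C$.

Suppose that $n=0$. The set $V^-=\{v\in V:\ip{v}{\gamma}<0\}$ is the same for almost all $m$. A multiple of $\gamma$ at one such index is a fixed vector $\omega$ with $\ip{\omega}{v}\leq-1$ on $V^-$. Since the sequence is reduced, the velocity belongs to $V^-\cup\{0\}$ outside a set of measure $\beta$. Integrating $\ip{\omega}{\dot z}$ gives
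\[
|\{t:s(t)<0\}|\leq\|\omega\|(\|\Delta\|+\beta)+\beta,
\]
a contradiction.

Suppose that $n\geq1$. By Lemma \ref{loop}, Lemma \ref{width} applies. The norms of the displacements of the pieces of the $M\theta$-subdivision add up to at most $\|\Delta\|+2\sum_{i<N}r_i$, which is bounded by a fixed multiple of $\|\Delta\|+\beta$. Apply Lemma \ref{freeze} with tolerance $M\theta$ to each piece, and add the results. This gives (\ref{coreeq}) with a fixed $C$, again a contradiction.
\end{proof}

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{paths}]
By rescaling the $b_j$, we may assume $\sum_j\|b_j\|^2\leq1$. Intersect the pieces of $\phi_j$ with the range of $\ip{b_j}{x(t)}$, and let $I_{jk}$ be the non-degenerate intervals so obtained. Let $z_{jk}(t)$ be the point of $I_{jk}$ nearest to $\ip{b_j}{x(t)}$, and let $\gamma_{jk}$ extend $\phi_j'$ from $I_{jk}$ to $\R$ as in Lemma \ref{doubling}(d). After padding with zero components, $z$ is a path in a $Q'$-doubling field on $\R^{rP}$, with $\|\Delta\|\leq\|x'-x\|$.

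Except at finitely many times, the slope of $z$ equals $\frac{d}{dt}\Phi(x(t))$. For each $j$, at most one of the numbers $\dot z_{jk}$ is non-zero, and it then equals $\ip{b_j}{\dot x}$. Hence, when $\dot x\in V$, the velocity $\dot z$ belongs to a finite set determined by $V$, $P$ and the $b_j$. For this set, $\beta\leq L^+$ at every tolerance. Letting $\theta\to0$ in Proposition \ref{core} proves the first inequality.

For the second, we use a sign-compatible decomposition, a standard device in separable convex optimization \citep{Hochbaum90}. The hyperplanes $b_j^\perp$ and the coordinate hyperplanes divide $\R^N$ into finitely many pointed polyhedral cones. Add the unit generators of these cones to $V$. Write $x^*-x'$ as a non-negative combination of the generators of one cone, and extend the path from $x'$ to $x^*$ by traversing the terms in turn. Each $\ip{b_j}{\cdot}$ is monotone along the extension, which therefore stays in the domain. If $y$ and $y+tv$, with $t>0$, lie on a segment of the extension with direction $v$, convexity of each $\phi_j$ gives
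\[
\Phi(y+tv)-\Phi(y)\leq\Phi(x^*)-\Phi(x^*-tv)\leq0.
\]
Thus the extension adds nothing to $L^+$, and it suffices to apply the first inequality to the extended path.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\K=\sum_j\mu_ju_ju_j^T$. We use a surrogate functional of the kind employed by \citet{Daubechies04}:
\[
\Phi(c,y)=\sum_ig_i(c_i)+\frac12\sum_j\mu_j\ip{u_j}{c}^2+\frac12\sum_j(\alpha^{-1}-\mu_j)\ip{u_j}{c-y}^2.
\]
It has the form (\ref{ridge}), with $(2P,Q')$-regular terms and with linear forms that depend only on the basis. We have $\Phi(c,y)\geq D(c)=\Phi(c,c)$. Let $V$ consist of the vectors $\pm(e_i,e_i)/\sqrt2$, $\pm(e_i,0)$ and $\pm(0,u_j)$. We join $(c^k,c^k)$ to $(c^{k+1},c^{k+1})$ as follows.

For a coordinate step, use the straight segment. It moves towards the unique minimizer of $D$ on a line without passing it, so the derivative of $\Phi$ is negative almost everywhere on it.

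For a fixed-point step, observe that
\[
\Phi(c,y)=\sum_i\left(g_i(c_i)+c_i\,k_i^Ty+\frac{(c_i-y_i)^2}{2\alpha}\right)-\frac{y^T\K y}{2}.
\]
Keep $y=c^k$, and move the components of $c$ to their new values one at a time. By (\ref{target}), the derivative of $\Phi$ is again negative. Then move $y$ to $c^{k+1}$ along one eigenvector at a time, which does not increase $\Phi$.

Over any finite range of iterations, the resulting path has $L^+=0$ and $L^-\geq\sum_k\|c^{k+1}-c^k\|_1$. Since $(c^*,c^*)$ minimizes $\Phi$ for each $c^*\in\mathcal{C}$, both claims follow from Theorem \ref{paths}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{conv}]
The construction in the previous proof shows, for any convex losses, that $D(c^k)$ is non-increasing. Hence the iterates are bounded, and so are the points $x=T_i^a(c^k)$ for $a\in\{\alpha,1/k_{ii}\}$. These points are characterized by
\[
-x\in\partial f_i\left(k_i^Tc^k+(x-c_i^k)/a\right),
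\]
and the arguments of $\partial f_i$ lie in the interior of a compact interval. Outside this interval, replace each $f_i$ by a strictly convex quadratic continuation. The new losses are regular, their conjugates are finite everywhere, and the sequence is unchanged. By Theorem \ref{main}, it has finite length and converges.

If the limit violates the $i$-th condition in (\ref{opt}), then $|T_i^a(c^k)-c_i^k|$ is eventually bounded away from zero for both values of $a$. Finite length then forces $\sum_k\tau_i^k<+\infty$. The last claim follows by continuity of $F$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{pd}]
Under the second condition, each $g_i$ is $\Lambda^{-1}$-strongly convex. In both cases we can thus write $D(c)=c^T\mathbf{H}c/2+\sum_i\tilde g_i(c_i)$, where the $\tilde g_i$ are closed proper convex functions and $\mathbf{H}$ is positive definite, equal to $\K$ or to $\K+\Lambda^{-1}\mathbf{I}$. All constants below depend only on $\mathbf{H}$. Let $T_i=T_i^{1/k_{ii}}$, $h_i(c)=|T_i(c)-c_i|$ and $h_J=\max_{i\in J}h_i$, with $h_\emptyset=0$. These functions have a common Lipschitz constant $C_0$. Moreover,
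\begin{equation}\label{eb}
\|c-c'\|\leq C\left(h_J(c)+h_J(c')+\|(c-c')_{J^c}\|\right).
\end{equation}
To see this, obtain $x$ from $c$ by replacing $c_i$ with $T_i(c)$ for $i\in J$, and obtain $x'$ from $c'$ likewise. For $i\in J$, the set $\partial\tilde g_i(x_i)$ contains a number within $Ch_J(c)$ of $-(\mathbf{H}x)_i$, and similarly for $x'$. By monotonicity, $(x-x')^T\mathbf{H}(x-x')$ is at most $\|x-x'\|$ times the right side of (\ref{eb}), and (\ref{eb}) follows.

Consider a polygonal path $c(t)$ of length $T$ in $\R^\ell$, parametrized by arc length, some of whose segments are designated as \emph{moves}. A move changes one coordinate $i\in J$ towards $T_i(c)$ without passing it. Let $\beta$ be the total length of the other segments. We prove by induction on the size of $J$ that
\begin{equation}\label{pdclaim}
T\leq C\left(h_J(c(0))+\beta\right).
\end{equation}
This implies $T\leq C(\|\Delta\|+\beta)$, as one sees by closing the path with a segment and repeating the loop many times. Since $h_J$ vanishes on $\mathcal{C}$, both (\ref{chord}) and (\ref{total}) will follow, and optimality of the limit is then proved as in Corollary \ref{conv}. The case $J=\emptyset$ is trivial.

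\emph{An energy estimate.} Let $c^*$ minimize $c^T\mathbf{H}c/2+\sum_{i\in J}\tilde g_i(c_i)$ among points that agree with $c(0)$ outside $J$, and let $R=\max_t\|c(t)-c^*\|$. For $i\in J$, let $\psi_i$ be the largest $2\|\mathbf{H}\|R$-Lipschitz minorant of the non-negative convex function
\[
x\mapsto\tilde g_i(x)-\tilde g_i(c_i^*)+(\mathbf{H}c^*)_i(x-c_i^*).
\]
Its derivative is that of the displayed function, truncated at $\pm2\|\mathbf{H}\|R$. Set
\[
\mathcal{E}(c)=\tfrac12(c-c^*)^T\mathbf{H}(c-c^*)+\sum_{i\in J}\psi_i(c_i).
\]
This function vanishes at $c^*$ and is $CR$-Lipschitz on the ball of radius $R$ about $c^*$. During a move of coordinate $i$, it decreases at rate at least $\min(\mathbf{H}_{ii}h_i,\|\mathbf{H}\|R)\geq h_i/C$. Put $S=h_J(c(0))+\beta$. By (\ref{eb}), $\|c(0)-c^*\|\leq CS$, so $\mathcal{E}(c(t))\leq CRS$ for all $t$. Hence $R\leq CS$, and
\begin{equation}\label{energy}
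\max_th_J(c(t))\leq CS,\qquad\int_{\mathrm{moves}}h_i\,dt\leq CS^2,
\end{equation}
where $i$ is the coordinate moving at time $t$.

\emph{Moves with small residual.} If $h_i\leq\theta$ during every move of every coordinate $i$, then
\begin{equation}\label{small}
\|\Delta\|\leq C_1(\theta+\beta).
\end{equation}
We use a separate induction on the size of the set $J'$ of coordinates that have moves. For $i\in J'$, apply the hypothesis to the arcs before the first move and after the last move of $i$. It gives $h_i\leq C(\theta+\beta)$ at both ends of the path. Now use (\ref{eb}) with $J'$.

\emph{The induction step.} Suppose first that $h_J>0$ along the path, and divide it into stages. A stage starting with $h_J=\sigma$ ends when $h_J$ reaches $\sigma/2$, when its contribution to $\beta$ reaches $\sigma$, or when the path ends. Cut the stage into pieces, starting a new piece whenever the distance from the start of the current one reaches $\sigma/(4C_0)$. Let $\theta=\sigma/(8C_0C_1)$. By (\ref{energy}), the parts of moves with $h_i>\theta$ have total length at most $C\sigma$ in the stage. By (\ref{small}), each piece but the last contains length at least $\theta$ of such parts and of segments that are not moves. The number of pieces is therefore bounded by a constant.

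On each piece, some $i\in J$ has $h_i\geq\sigma/4$ throughout. All moves of this coordinate then have the same direction, so their total length is at most $C\sigma$. Counting them in $\beta$ and applying the induction hypothesis to $J\setminus\{i\}$ bounds the length of the piece by $C\sigma$. Thus the stage has length at most $C\sigma$. By (\ref{energy}), the next stage starts with $\sigma'\leq\sigma/2+C\beta'$, where $\beta'$ is the contribution of the current stage to $\beta$. Summing over the finitely many stages gives (\ref{pdclaim}).

In general, apply this bound to compact intervals exhausting each component of $\{t:h_J(c(t))>0\}$. These components contain almost all times of moves, and $h_J$ vanishes at their left ends, except possibly at $t=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rates}]
Let $L_m$ be the $\ell_1$-length of round $m$, so that $\sum_mL_m\leq CR_0$. Write $c=\bar c^m$ and $z=\K c$. Let $z_i'$ be the $i$-th prediction just after the last update of index $i$ in this round. Then $-c_i\in\partial f_i(z_i')$ and $|z_i-z_i'|\leq\kappa L_m$. In particular, $z-z'\in\partial D(c)$. Since the limit $c^\infty$ minimizes $D$,
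\[
D(c)-\min D\leq\ip{z-z'}{c-c^\infty}\leq\kappa L_m\sum_{m'>m}L_{m'}.
\]
The right sides sum to at most $\kappa C^2R_0^2/2$, and the left sides are non-increasing in $m$. This proves the first bound. By weak duality, $\min F\geq-D(c)$, so
\[
F(c)-\min F\leq F(c)+D(c)=\sum_i\left(f_i(z_i)-f_i(z_i')+c_i(z_i-z_i')\right)\leq2G\ell\kappa L_m.
\]
Summing over $m$ proves the second.
\end{proof}

\end{document}
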